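# Sharp Risk Bounds for Linear Time Series Without Dependence Coefficients, and When They Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bernstein inequalities for time series can have a radius that is computed from the data, but their coverage still depends on unknown mixing coefficients. We remove this dependence for linear processes and, more generally, for additive moving averages of independent innovations. The only prior information is an interval that contains the observations. For unbounded series, it is replaced by a crude bound on the total size of the moving-average terms. No decay rate is assumed. We first give a closed-form upper bound on an expected loss that holds with probability at least $1-\alpha$ for every sample size and every such process. We then determine when this coverage is compatible with the optimal radius $z_\alpha\sigma/\sqrt n$, where $\sigma^2$ is the long-run variance. For an invertible linear process and a smooth loss, it is compatible if and only if the risk is insensitive to a shift of level, or the process reaches an end of the known interval, or the innovations have infinite Fisher information. A single bound is optimal in all three cases. As an application, we obtain optimal risk bounds for unbiased linear forecasts, and for arbitrary smooth forecasts of autoregressions with discrete innovations.

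## 1 Introduction

Let $\hat{\mathcal R}_n$ be the average of $n$ losses along a stationary time series. Let $\mathcal R$ be their expectation and $\sigma^2$ their long-run variance. Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A data-dependent radius $L_n$ is **honest** on a class $\mathcal P$ if
$$
\mathbb P(\mathcal R\le\hat{\mathcal R}_n+L_n)\ge1-\alpha\quad\text{for every $n$ and every process in }\mathcal P. \tag{1}
$$
It is **sharp** at a given process if
$$
\sqrt n\,L_n\xrightarrow{\ \mathbb P\ }z_\alpha\sigma. \tag{2}
$$
When the central limit theorem holds, no smaller limit is compatible with (1).

Mixing at an unknown rate is not enough for both properties. Let a slow two-state chain switch between an i.i.d. sequence and a larger constant. If switching is slow enough, the sample shows only the first regime with probability close to $1/2$. Hence no honest radius for the mean can tend to zero, although every such process mixes geometrically. Some structure is needed, and this paper determines what linear structure provides.

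Sections 1.1 and 1.2 discuss earlier work, and Section 1.3 lists the results.

### 1.1 Sharp Empirical Bernstein Inequalities

For bounded i.i.d. data, Maurer and Pontil (2009) obtained (1) with the sample variance. Waudby-Smith and Ramdas (2024) reached the constant $\sqrt{2\log(1/\alpha)}$. The smaller Gaussian constant is attained by Austern and Mackey (2022) and, with coverage under a constant conditional mean, by Martinez-Taboada and Ramdas (2026). These results exclude autocorrelation. Mirzaei et al. (2025) allow it, given the $\beta$-mixing coefficients.

Our starting point is Yuan (2025). That paper treats $\tau$-mixing processes, including the Bernoulli autoregression of Andrews (1984), with a radius that contains no dependence coefficient. Its risk bound, however, holds only beyond a sample size that depends on the unknown coefficients, and its coverage loss depends on them too. It also leaves open whether the block length can be chosen from the data.

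### 1.2 Inference Under Unknown Dependence

Fully empirical mixing bounds are known for finite-state Markov chains (Hsu et al., 2019). For regenerative chains, Jerison (2026) confines the unknown rate to a lower-order term. Alquier and Doukhan (2026) estimate the coefficients of chains with infinite memory. Their bounds become valid after an unknown sample size, a limitation that they point out.

For linear processes, the classical results are negative. Without a decay rate, the spectral density at zero cannot be estimated uniformly, and conventional confidence intervals for it fail (Faust, 1999; Pötscher, 2002). Müller (2007) shows how small low-frequency contaminations mislead consistent variance estimators.

### 1.3 Our Contributions

- **C1 (Coverage without dependence coefficients).** Theorem 1 gives a closed-form radius that is honest on all additive processes with values in $[0,1]$. It selects its lags from the data and needs no block length. It also covers unbounded processes under a bound that involves no decay rate.
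- **C2 (A criterion for sharpness).** Theorem 2, the main result, gives a necessary and sufficient condition for (1) and (2) to be compatible at an invertible linear process. One radius is sharp whenever any honest radius can be. In the remaining bounded cases, the best constant is determined within a factor $\sqrt2$.
- **C3 (Forecast evaluation).** Theorem 3 extends the positive result to Lipschitz losses. Section 3 verifies the criterion for standard forecasting rules.

## 2 Inequalities Without Dependence Coefficients

### 2.1 Additive Processes

**Definition 1.** Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. with values in any measurable space. A real process $Z$ is *additive* if
$$
Z_t=\mu+\sum_{j\in\mathbb Z}g_j(\varepsilon_{t-j}),\qquad \mathbb Eg_j(\varepsilon_0)=0,
$$
with almost sure convergence. It is *invertible linear* if $\varepsilon_0$ is real, $g_j(e)=\phi_je$, $\sum_j|\phi_j|<\infty$, and $\sum_j\phi_je^{\mathrm ij\omega}\ne0$ for all real $\omega$.

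Every coordinate of a vector linear process is additive. So are sums of finitely many independent additive processes. Throughout, $\mathcal P$ is one of two classes.

- $\mathcal B$ consists of all additive processes with values in $[0,1]$.
- $\mathcal A(\Theta)$ consists of all additive processes with $|\mu|+\sum_j\|g_j(\varepsilon_0)\|_*<\Theta$, where $\|U\|_*=\sup_{\nu\ge1}\|U\|_\nu/\nu$.

The second class contains any given stationary Gaussian ARMA process if $\Theta$ is large. The definition of the first says nothing about dependence. Our use of it rests on an elementary fact: the range of an additive process limits its dependence.

**Proposition 1.** *Let $Z\in\mathcal B$, and let $[-a_j^-,a_j^+]$ and $[\underline Z,\overline Z]$ be the smallest intervals that contain $g_j(\varepsilon_0)$ and $Z_0$ almost surely. Then*
$$
\underline Z=\mu-\sum_ja_j^-,\qquad \overline Z=\mu+\sum_ja_j^+,\qquad\sum_j(a_j^-+a_j^+)\le1.
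$$
*Moreover, $\mathbb P\big(\sum_{t=1}^n(Z_t-\mu)\ge x\big)\le e^{-2x^2/n}$ for all $x>0$.*

Thus Hoeffding's inequality holds on $\mathcal B$ with its i.i.d. constant. We set $\Theta=2$ when $\mathcal P=\mathcal B$.

Call $h:\mathbb R^{q+1}\to\mathbb R$ *smooth* if it is $C^2$ with polynomially bounded second derivatives. Write $\mathbf Z_t=(Z_t,\dots,Z_{t-q})$ and $h_t=h(\mathbf Z_t)$. For a stationary sequence $f$, let
$$
\sigma_n^2(f)=\frac1n\operatorname{Var}\sum_{t=1}^nf_t,\qquad \sigma^2(f)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f_0,f_k).
$$
We observe $Z_{1-p},\dots,Z_n$. For a known loss $\ell:\mathbb R^{p+1}\to\mathbb R$, we put $\mathcal R=\mathbb E\ell_0$, $\hat{\mathcal R}_n=n^{-1}\sum_{t=1}^n\ell_t$ and $\sigma=\sigma(\ell)$. Three notions govern sharpness.

**Definition 2.**

(i) The *sensitivity* of $h$ is $c(h)=\sum_{r=0}^qc_r(h)$, where $c_r(h)=\mathbb E\,\partial_rh(\mathbf Z_0)$. It is the derivative of $\mathbb Eh_0$ under a common shift of all observations.

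(ii) For $\mathcal P=\mathcal B$, the *room* and its sample version are
$$
G=\sqrt{\underline Z(1-\overline Z)},\qquad \hat G_n=\sqrt{\min_{1\le t\le n}Z_t\,\Big(1-\max_{1\le t\le n}Z_t\Big)}.
$$
For $\mathcal P=\mathcal A(\Theta)$, we put $G=\hat G_n=2\Theta$.

(iii) $Z$ is *irregular* if $\inf\{\sigma(\psi):\ q\ge0,\ \psi\text{ smooth},\ c(\psi)=1\}=0$.

The Fisher information $I(\varepsilon_0)$ is $\int f'^2/f$ if $\varepsilon_0$ has an absolutely continuous density $f$, and is infinite otherwise. An invertible linear process with $I(\varepsilon_0)=\infty$ is irregular (Lemma A.5).

### 2.2 Inequalities

For smooth $h$, define
$$
\hat c_r=\frac1n\sum_{t=1}^n\partial_rh(\mathbf Z_t),\qquad \hat c_n(h)=\sum_r\hat c_r,\qquad y_t=h_t-\sum_r\hat c_r(Z_{t-r}-Z_t).
$$
In all statistics, unobserved values $Z_t$ with $t<1-p$ are replaced by zero. With $\bar y$ the mean of the $y_t$, let
$$
\hat\gamma(k)=\frac1n\sum_{t=1}^{n-|k|}(y_t-\bar y)(y_{t+|k|}-\bar y),\qquad
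\hat V_n(h,\lambda)=\sum_{|k|<n}\mathsf S_\lambda(\hat\gamma(k)),
$$
where $\mathsf S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. Every lag is examined, and the data decide which ones are kept.

**Theorem 1.** *Let $\ell$ be smooth and $\hat V_n=\hat V_n(\ell,n^{-2/5})$. There is a constant $C_0$, depending only on $\ell$, $\alpha$ and $\Theta$, with the following properties.*

*(i) The radius*
$$
L_n=\frac{z_\alpha}{\sqrt n}\Big((\hat V_n)_++C_0|\hat c_n(\ell)|\hat G_n+C_0n^{-1/25}\Big)^{1/2} \tag{3}
$$
*is honest on $\mathcal P$.*

*(ii) For every $Z\in\mathcal P$ and every $n$, with probability at least $1-C_0/n$,*
$$
|\hat V_n-\sigma_n^2(\ell)|\le C_0\big(|\hat c_n(\ell)|\hat G_n+n^{-1/25}\big).
$$

*(iii) $L_n$ is sharp at every $Z\in\mathcal P$ with $c(\ell)G=0$.*

To see why, split $Z$ into the part $X$ formed by the large terms $g_j$ and the part $H$ formed by the small ones. There are few large terms. Their effect on the losses is therefore visible in finitely many autocovariances, wherever their lags lie. The part $H$ can be invisible at each lag and still change the variance. It acts only as a small fluctuation of level, which explains the factor $c(\ell)$. It also pushes $X$ away from both ends of $[0,1]$, which explains the factor $G$.

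For an irregular process, fluctuations of level can themselves be measured. The main theorem shows that this is the only further possibility for invertible linear processes.

**Theorem 2.** *Let $\ell$ be smooth.*

*(i) There is a radius $L_n^*$ that is honest on $\mathcal P$ and sharp at every $Z\in\mathcal P$ that is irregular or satisfies $c(\ell)G=0$.*

*(ii) For an invertible linear $Z\in\mathcal P$, the following are equivalent:*

- *(a) some radius is honest on $\mathcal P$ and sharp at $Z$;*
- *(b) $L_n^*$ is sharp at $Z$;*
- *(c) $c(\ell)=0$, or $G=0$, or $I(\varepsilon_0)=\infty$.*

*(iii) Let $\mathcal P=\mathcal B$, let $Z$ be as in (ii), and suppose that (c) fails. Let $r^*$ be the infimum of all $r$ such that some honest radius satisfies $\sqrt nL_n\le r+o_{\mathbb P}(1)$ at $Z$. Then*
$$
z_\alpha\sqrt{\sigma^2+c(\ell)^2G^2}\le r^*\le z_\alpha\big(\sigma+|c(\ell)|G\big).
$$

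The radius in (a) may be tailored to $Z$, whereas $L_n^*$ is the same for all processes. It is constructed as follows. Put
$$
m=\lfloor n/2\rfloor,\qquad \theta_i=(\log n)^{-2\cdot4^i},\qquad I_n=\{i\ge0:\theta_i^3\ge n^{-1/5}\},
$$
and, for $N\in\{m,n\}$,
$$
\hat\sigma_N(h)=\max_{i\in I_n}\hat V_N(h,\theta_i^3)_+^{1/2},\qquad
D(f)=\frac1{\sqrt n}\Big(\sum_{t=1}^mf_t-\sum_{t=m+1}^{2m}f_t\Big).
$$
For each $q$, take a countable subset of $C_c^\infty(\mathbb R^{q+1})$ that is dense for the norm $\|\psi\|_\infty+\|\nabla\psi\|_\infty$. Enumerate their union as $\psi_1,\psi_2,\dots$. For integers $1\le j\le M$, set
$$
\hat s_j=2\hat\sigma_m(\psi_j)+2\Theta|\hat c_m(\psi_j)-1|+\frac1M,\qquad
\hat\rho_j=\frac{e^{-M\hat s_j}}{\sum_{i\le M}e^{-M\hat s_i}},
$$
and $\hat T=\sum_{j\le M}\hat\rho_j(\hat s_j+|D(\psi_j)|)$. Finally, let
$$
\sqrt nL_{n,M}=z_\alpha\hat\sigma_n(\ell)+(z_\alpha+1)\min\big\{|\hat c_n(\ell)|\hat G_n,\ K\hat T^{1/5}\big\}+\frac{2z_\alpha+2}M. \tag{4}
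$$
The proof supplies a constant $K$ and a sequence $M_n\to\infty$, neither depending on the process. We take $L_n^*=L_{n,M_n}$, with a Chebyshev radius for small $n$.

**Example 1.** Consider the mean of i.i.d. observations supported on $[1/4,3/4]$, with honesty required on $\mathcal B$. Sharpness is possible if their law is uniform or discrete. It is impossible if their law is a rescaled Beta$(3,3)$, which has finite Fisher information.

### 2.3 Comparison With Other Results

**Coverage and sharpness.** Unlike the bounds of Yuan (2025) and Alquier and Doukhan (2026), ours involve no unknown coverage loss and no unknown minimal sample size. Their constant is $z_\alpha$ rather than $\sqrt{2\log(1/\alpha)}$. The model classes are not nested: we allow arbitrarily slow summable decay and two-sided filters, but not general nonlinear autoregressions.

**Techniques.** Thresholded autocovariances were studied by Paparoditis and Politis (2012) and Xiao and Wu (2012). The expansion in $c(h)$ is the first-order term of Ho and Hsing (1997), and Bai and Taqqu (2018) discuss its relation to level shifts. What we need is a version that is uniform over all filters (Lemma A.2). The moment bounds follow Wu (2005), and the use of second differences for normal approximation is in the spirit of Chatterjee (2008). The role of Fisher information in detecting translations goes back to Shepp (1965). Our lower bound uses a low-frequency contamination, as in Müller (2007).

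## 3 Application: Risk of a Forecasting Rule

Absolute, quantile and clipped losses are not smooth. The positive result extends to them.

**Theorem 3.** *Let $\ell$ be Lipschitz. There is a radius that is honest on $\mathcal P$ and sharp at every $Z\in\mathcal P$ satisfying both of the following conditions:*

*(i) $\ell$ is $C^1$ on an open set that contains $\mathbf Z_0$ almost surely;*

*(ii) $Z$ is irregular or $c(\ell)G=0$.*

Let a fixed rule $f$ have error $e_t=Z_t-f(Z_{t-1},\dots,Z_{t-p})$ and loss $\varphi(e_t)$. Suppose that the loss is covered by Theorem 2 or Theorem 3(i), and that $f$ and $\varphi$ are differentiable at their arguments almost surely. Then
$$
c(\ell)=\mathbb E\Big[\varphi'(e_0)\Big(1-\sum_{r=1}^p\partial_rf(Z_{-1},\dots,Z_{-p})\Big)\Big].
$$
An honest and sharp bound is therefore available in each of the following situations.

1. The rule commutes with shifts of level, as do the random-walk forecast and weighted averages of past values.
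2. The rule is affine and its intercept minimizes the risk. For squared error, this means that the forecast is unbiased.
3. The series belongs to $\mathcal B$ and its support reaches $0$ or $1$.
4. The series is invertible linear with discrete, uniform, triangular, truncated normal or exponential innovations.

The three linear designs simulated by Yuan (2025) satisfy items 2, 3 and 4 simultaneously. Moreover, a causal ARMA process whose innovations have a density is strongly mixing (Mokkadem, 1988). Hence $L_n^*$ is sharp, for every smooth loss, at every causal invertible ARMA process in $\mathcal P$ that fails to be strongly mixing.

## 4 Conclusions

For additive processes, the dependence coefficients can be removed from both the radius and the coverage. The only first-order cost comes from slow fluctuations of level, and Theorem 2 identifies when it vanishes.

Three limitations remain. The constants can be traced through the proofs but have not been optimized, and $M_n$ grows very slowly, so (4) establishes attainability rather than a procedure for moderate samples. The converse is proved only for invertible linear processes and smooth losses. The exact value of $r^*$ is open.

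## A Proof of Main Results and Technical Lemmas

### A.1 Technical Lemmas

Put $a_j=a_j^-+a_j^+$ if $\mathcal P=\mathcal B$, and $a_j=\|g_j(\varepsilon_0)\|_*$ otherwise. By Proposition 1, whose proof uses no lemma, both cases satisfy
$$
\|g_j(\varepsilon_0)\|_\nu\le\nu a_j,\qquad |\mu|+\sum_ja_j\le\Theta.
$$
Fix a smooth $h$ and let $b_j=\sum_{r=0}^qa_{j-r}$. Constants $C$ may depend on $\Theta$, $\alpha$, $h$ and a moment order. They never depend on the process, on $n$, or on the level $\theta$ below. In particular, $\sum_jb_j\le C$.

**Splitting.** For $0<\theta\le1$, define
$$
H_t=\sum_{j:\,a_j\le\theta}g_j(\varepsilon_{t-j}),\qquad X_t=Z_t-H_t,\qquad d_\theta=\sum_{j:\,a_j\le\theta}\|g_j(\varepsilon_0)\|_2,
$$
and $d_0=0$. For a fixed process, $d_\theta\to0$ as $\theta\to0$. Let $h^*(x)=h(x)-\sum_rc_r(h)(x_r-x_0)$, let $\gamma$ be the autocovariance function of $h_t^*$, and write
$$
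h_t^*=Y_t+c(h)H_t+Q_t,\qquad Y_t=h^*(\mathbf X_t). \tag{A.1}
$$
Thus $Q_t=h(\mathbf Z_t)-h(\mathbf X_t)-\sum_rc_r(h)H_{t-r}$. Sums of $h_t-h_t^*$ over intervals telescope, so their $L^2$ norm is at most $C$.

**Differences.** If $U$ is a function of the terms $g_j(\varepsilon_i)$, let $U^{(i)}$ be obtained by replacing all terms that contain $\varepsilon_i$ by zero. Put $\Delta_iU=U-U^{(i)}$. Every partial series of $Z_t$ has bounded moments of all orders. Hence the mean value theorem and Hölder's inequality give, for $f\in\{h,h^*,Y,H,Q\}$, every $\nu$ and $i\ne j$,
$$
\|f_t\|_\nu\le C,\qquad\|\Delta_if_t\|_\nu\le Cb_{t-i},\qquad\|\Delta_i\Delta_jf_t\|_\nu\le Cb_{t-i}b_{t-j}. \tag{A.2}
$$
The last bound uses additivity. The first two also hold for $\partial_rh(\mathbf Z_t)$ and for Lipschitz functions of $\mathbf Z_t$.

Let $\mathcal F_i=\sigma(\varepsilon_j:j\le i)$ and $P_i=\mathbb E[\,\cdot\,|\mathcal F_i]-\mathbb E[\,\cdot\,|\mathcal F_{i-1}]$. Then $U-\mathbb EU=\sum_iP_iU$. If $V$ does not depend on $\varepsilon_i$, then $P_iV=0$ and $\mathbb E[VP_iU]=0$. Hence $\|P_iU\|_\nu\le2\|\Delta_iU\|_\nu$. Burkholder's and Young's inequalities now give
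$$
\Big\|\sum_tw_t(f_t-\mathbb Ef_t)\Big\|_\nu\le C\|w\|_2,\qquad|\operatorname{Cov}(f_0,f_k)|\le C\sum_ib_{-i}b_{k-i}. \tag{A.3}
$$
Only first differences are used here. In particular, $\sum_k|\operatorname{Cov}(f_0,f_k)|\le C$ and $\sigma_n(f)\to\sigma(f)$. Likewise, $H_t$ and $H_t^{(i)}$ have $L^\nu$ norm at most $C(\sum_{a_j\le\theta}a_j^2)^{1/2}\le C\sqrt\theta$.

**Lemma A.1.** *Let $F=n^{-1/2}\sum_{t=1}^nw_t(f_t-\mathbb Ef_t)$, where $|w_t|\le1$ and $f\in\{h,H\}$, and let $s=\|F\|_2$.*

*(i) If $s>0$, then $\sup_x|\mathbb P(F\le sx)-\Phi(x)|\le Cn^{-1/5}s^{-4/5}$.*

*(ii) For each $u_0>0$, there are $\kappa>0$ and $n_0$, independent of the process, such that*
$$
\mathbb P(F>z_\alpha s+u)\le\alpha-\kappa u\qquad\text{for }n\ge n_0,\quad n^{-1/10}\le u\le u_0.
$$
*Here $\kappa$ depends only on $\alpha$, $u_0$ and an upper bound for $s$.*

**Lemma A.2.** *For $f\in\{Y,H,Q\}$, $\sum_k|\operatorname{Cov}(Q_0,f_k)|\le C\sqrt\theta$.*

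**Lemma A.3.** *There is an event $\Omega_n(h)$ of probability at least $1-C/n$ on which*
$$
|\hat c_n(h)-c(h)|\le n^{-2/5},\qquad\max_{|k|<n}\big|\hat\gamma(k)-(1-|k|/n)\gamma(k)\big|\le n^{-2/5}. \tag{A.4}
$$
*On this event, the following hold for all $0\le\theta'<\theta\le1$.*

*(i) If $\lambda\ge n^{-2/5}+C\theta'$, then*
$$
|\hat V_n(h,\lambda)-\sigma_n^2(Y)|\le C\big(\sqrt\theta+|c(h)|(d_\theta-d_{\theta'})+\lambda\theta^{-2}\big).
$$

*(ii) If $\lambda\ge n^{-2/5}$, then*
$$
|\hat V_n(h,\lambda)-\sigma_n^2(h)|\le C\big(\sqrt\theta+|c(h)|d_\theta+\lambda\theta^{-2}\big).
$$

**Lemma A.4.**

*(i) For all weights $w$, $\|\sum_tw_tH_t\|_2\le d_\theta\|w\|_2$, and $d_\theta\le2\Theta$.*

*(ii) With probability at least $1-2/n$, $d_\theta\le\hat G_n+C(\theta\log n)^{1/4}$.*

*(iii) $\sigma_n(H)\le C\big(\|D(H)\|_2^{1/3}+n^{-1/2}\big)$, where $C$ depends only on $\Theta$.*

**Lemma A.5.**

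*(i) An invertible linear $Z\in\mathcal P$ with $I(\varepsilon_0)=\infty$ is irregular.*

*(ii) If $Z\in\mathcal P$ is irregular, then $\inf_j\{\sigma(\psi_j)+|c(\psi_j)-1|\}=0$.*

**Proof of Lemma A.1.** (i) Let $\xi_i=P_iF$ and $\langle F\rangle=\sum_i\mathbb E[\xi_i^2|\mathcal F_{i-1}]$. The theorem of Heyde and Brown (1970) bounds the distance in (i) by an absolute constant times
$$
s^{-4/5}\Big(\sum_i\mathbb E\xi_i^4+\operatorname{Var}\langle F\rangle\Big)^{1/5}.
$$
It extends from finite to infinite sums by taking limits. Put
$$
\beta_i=n^{-1/2}\sum_{t=1}^nb_{t-i},\qquad\beta_{ij}=n^{-1/2}\sum_{t=1}^nb_{t-i}b_{t-j}.
$$
Then $\beta_i\le Cn^{-1/2}$, $\sum_i\beta_i^2\le C$ and $\sum_i\beta_{ij}\le C\beta_j$. By (A.2), $\|\xi_i\|_4\le C\beta_i$, so $\sum_i\mathbb E\xi_i^4\le C/n$.

For $j<i$, the variable $P_iF^{(j)}$ does not depend on $\varepsilon_j$, and $\|\xi_i-P_iF^{(j)}\|_4\le C\beta_{ij}$. Therefore
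$$
\|P_j\langle F\rangle\|_2\le2\sum_{i>j}\big\|\xi_i^2-(P_iF^{(j)})^2\big\|_2\le C\sum_i\beta_i\beta_{ij}\le Cn^{-1/2}\beta_j.
$$
Summing squares gives $\operatorname{Var}\langle F\rangle\le C/n$, which proves (i).

(ii) If $s^2\le\alpha u^2/2$, Chebyshev's inequality bounds the probability by $\alpha/2$. This suffices when $\kappa\le\alpha/(2u_0)$. Otherwise, (i) gives the bound
$$
1-\Phi(z_\alpha+u/s)+Cn^{-1/5}u^{-4/5}.
$$
Since $s$ and $u$ are bounded, $1-\Phi(z_\alpha+u/s)\le\alpha-2\kappa u$ for small $\kappa$. The last term is at most $Cn^{-1/50}u$, which is at most $\kappa u$ for large $n$. ∎

**Proof of Lemma A.2.** We have
$$
\operatorname{Cov}(Q_0,f_k)=\sum_i\mathbb E[\Delta_iQ_0\,P_if_k]. \tag{A.5}
$$

**Step 1** (Expansion of $\Delta_iQ_0$). Write $\mathbf x=\Delta_i\mathbf X_0$, $\mathbf y=\Delta_i\mathbf H_0$ and $\mathbf c=(c_r(h))_r$. Both $\mathbf x$ and $\mathbf y$ depend only on $\varepsilon_i$ and have $L^\nu$ norm at most $Cb_{-i}$. In addition, $\|\mathbf y\|_\nu\le C\theta$. Now
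$$
\begin{aligned}
\Delta_iQ_0={}&\big[h(\mathbf Z_0^{(i)}+\mathbf x+\mathbf y)-h(\mathbf Z_0^{(i)}+\mathbf x)-\mathbf c\cdot\mathbf y\big]\\
&+\big[h(\mathbf Z_0^{(i)}+\mathbf x)-h(\mathbf Z_0^{(i)})-h(\mathbf X_0^{(i)}+\mathbf x)+h(\mathbf X_0^{(i)})\big].
\end{aligned}
$$
The second bracket is a mixed difference with increments $\mathbf x$ and $\mathbf H_0^{(i)}$. Its $L^2$ norm is at most $Cb_{-i}\sqrt\theta$.

Put $\mathbf u=\nabla h(\mathbf Z_0^{(i)})-\mathbb E\nabla h(\mathbf Z_0^{(i)})$. Since $|\mathbb E\nabla h(\mathbf Z_0^{(i)})-\mathbf c|\le Cb_{-i}$, the first bracket equals $\mathbf y\cdot\mathbf u$ up to an $L^2$ error $C\theta b_{-i}$. After summation over $i$ and $k$, these two errors contribute at most
$$
C\sqrt\theta\sum_{i,k}b_{-i}b_{k-i}\le C\sqrt\theta.
$$

**Step 2** (The centred gradient). Expand $\mathbf u=\sum_{j\ne i}P_j\mathbf u$. For $j\ne i$, the product $\mathbf y\,P_if_k^{(j)}$ does not depend on $\varepsilon_j$. Hence
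$$
\big|\mathbb E[(\mathbf y\cdot P_j\mathbf u)P_if_k]\big|=\big|\mathbb E[(\mathbf y\cdot P_j\mathbf u)P_i\Delta_jf_k]\big|\le C\theta\,b_{-j}\,b_{k-i}b_{k-j}
$$
by Hölder's inequality and (A.2). The sum over $i,j,k$ is at most $C\theta$. Together with (A.5) and Step 1, this proves the lemma. ∎

**Proof of Lemma A.3.**

**Step 1** (The event). By (A.3), the $\hat c_r$ and the sample mean of $h^*$ have errors at most $Cn^{-1/2}$ in every $L^\nu$. The product $(h_t^*-\mathbb Eh_0^*)(h_{t+k}^*-\mathbb Eh_0^*)$ has $i$-th difference of norm at most $C(b_{t-i}+b_{t+k-i})$. The same argument therefore applies to its average, uniformly in $k$. Replacing unobserved values by zero adds an error of norm at most $C/n$. Thus
$$
\|\hat\gamma(k)-(1-|k|/n)\gamma(k)\|_{20}\le Cn^{-1/2}.
$$
Markov's inequality and a union bound over the lags give (A.4).

**Step 2** (Decomposition of $\gamma$). At most $\Theta/\theta$ indices satisfy $a_j>\theta$. So $Y_0$ depends on at most $C/\theta$ innovations, and its autocovariance $\gamma_Y$ has at most $C\theta^{-2}$ nonzero values. For $f\in\{Y,H\}$,
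$$
|\operatorname{Cov}(f_0,H_k)|\le\sum_{a_j\le\theta}\big|\mathbb E[\Delta_{k-j}f_0\;g_j(\varepsilon_{k-j})]\big|\le C\sum_{a_j\le\theta}b_{j-k}\|g_j(\varepsilon_0)\|_2.
$$
The terms with $a_j\le\theta'$ total at most $C\theta'$ for each $k$. The other terms, summed also over $k$, total at most $C(d_\theta-d_{\theta'})$. By (A.1) and Lemma A.2, we can write $\gamma=\gamma_Y+e_1+e_\infty$ with
$$
\sum_k|e_1(k)|\le C\big(\sqrt\theta+|c(h)|(d_\theta-d_{\theta'})\big),\qquad\sup_k|e_\infty(k)|\le C\theta'. \tag{A.6}
$$

**Step 3** (Thresholding). The map $\mathsf S_\lambda$ is $1$-Lipschitz and vanishes on $[-\lambda,\lambda]$. Consequently, for $|e'|\le\lambda$,
$$
|\mathsf S_\lambda(x+e+e')-x|\le|e|+2\lambda\mathbf 1\{x\ne0\}.
$$
Apply this with $x=(1-|k|/n)\gamma_Y(k)$ and $e=(1-|k|/n)e_1(k)$, and sum over $k$. This proves (i).

For (ii), take $\theta'=0$. Then (A.6) also bounds $|\sigma_n^2(h^*)-\sigma_n^2(Y)|$, and telescoping gives $|\sigma_n^2(h)-\sigma_n^2(h^*)|\le Cn^{-1/2}\le C\lambda$. ∎

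**Proof of Lemma A.4.** (i) For each $j$, the variables $g_j(\varepsilon_{t-j})$ are independent in $t$. Apply the triangle inequality in $j$.

(ii) Only $\mathcal P=\mathcal B$ needs a proof. Since $g_j(\varepsilon_0)$ is centred and lies in $[-a_j^-,a_j^+]$, its variance is at most $a_j^-a_j^+$. By Proposition 1, almost surely,
$$
X_t\ge\sum_{a_j\le\theta}a_j^-,\qquad1-X_t\ge\sum_{a_j\le\theta}a_j^+.
$$
The Cauchy–Schwarz inequality gives $d_\theta^2\le X_s(1-X_t)$ for all $s,t$.

Put $x=\sqrt{\theta\log n}$. By Hoeffding's inequality, $\max_{1\le t\le n}|H_t|\le x$ with probability at least $1-2/n$. Take $s$ and $t$ at the sample minimum and maximum of $Z$. Then $d_\theta^2\le\hat G_n^2+x+x^2$. This proves (ii) if $x\le1$. For $x>1$, it follows from (i).

(iii) Let $\delta=\|D(H)\|_2$ and $B_k=n^{-1/2}\sum_{(k-1)m<t\le km}H_t$ for all $k\ge1$. By stationarity, $\|B_k-B_1\|_2\le(k-1)\delta$. By (i), $\|B_1+\dots+B_k\|_2\le2\Theta\sqrt k$. Hence
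$$
\|B_1\|_2\le2\Theta k^{-1/2}+(k-1)\delta/2.
$$
Choose $k=\lceil\delta^{-2/3}\rceil$, or let $k\to\infty$ if $\delta=0$. Conclude with $\sigma_n(H)\le2\|B_1\|_2+2\Theta n^{-1/2}$. ∎

**Proof of Lemma A.5.** (i) By Wiener's lemma, there is $\pi\in\ell^1(\mathbb Z)$ with $\varepsilon_t=\sum_j\pi_j(Z_{t-j}-\mu)$ and $\sum_j\pi_j\ne0$. By Huber (1981, Section 4.4),
$$
I(\varepsilon_0)=\sup_\varphi\frac{(\mathbb E\varphi'(\varepsilon_0))^2}{\mathbb E\varphi(\varepsilon_0)^2},
$$
where $\varphi\in C_c^1(\mathbb R)$ and the denominator is positive. By approximation, we may take $\varphi\in C_c^\infty(\mathbb R)$. Consider
$$
\psi_t^{[k]}=\varphi\Big(\sum_{|j|\le k}\pi_j(Z_{t-k-j}-\mu)\Big)=\varphi\Big(\sum_je_j\varepsilon_{t-k-j}\Big).
$$
As $k\to\infty$, the sequence $e$ tends in $\ell^1$ to the unit vector at $0$. Thus
$$
c(\psi^{[k]})\to\mathbb E\varphi'(\varepsilon_0)\sum_j\pi_j,\qquad \operatorname{Var}\psi_0^{[k]}\to\operatorname{Var}\varphi(\varepsilon_0).
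$$
As in (A.3), the absolute autocovariances at nonzero lags sum to at most a fixed multiple of $\|e\|_1^2-\|e\|_2^2$, which tends to zero. Hence $\sigma^2(\psi^{[k]})\to\operatorname{Var}\varphi(\varepsilon_0)$. If $I(\varepsilon_0)=\infty$, the ratio $\sigma(\psi^{[k]})/|c(\psi^{[k]})|$ can therefore be made arbitrarily small.

(ii) Let $\psi$ be smooth. Cutting off and mollifying $\psi$ gives a sequence among the $\psi_j$ that converges to $\psi$ pointwise, together with its gradients, under a common polynomial bound. The sensitivities and each autocovariance converge. The long-run variances converge by (A.3) and dominated convergence. ∎

### A.2 Proof of Results in Section 2

**Proof of Proposition 1.** Essential infima and suprema of independent variables add under summation. Apply this to finitely many terms of $Z_0$ and the remainder of the series. It follows that $\sum_j(a_j^-+a_j^+)\le1$. The series thus converges uniformly, which gives the formulas for $\underline Z$ and $\overline Z$.

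Next, $\sum_{t=1}^n(Z_t-\mu)=\sum_i\sum_{t=1}^ng_{t-i}(\varepsilon_i)$ is a sum of variables that are independent in $i$. Their ranges have lengths at most $\sum_{t=1}^na_{t-i}\le1$, and these lengths sum to at most $n$. Hoeffding's inequality completes the proof. ∎

**Proof of Theorem 1.** Use Lemma A.3(ii) with $\theta=n^{-1/6}$ and $\lambda=n^{-2/5}$. On $\Omega_n(\ell)$,
$$
|\hat V_n-\sigma_n^2(\ell)|\le C\big(|c(\ell)|d_\theta+n^{-1/15}\big). \tag{A.7}
$$
Lemma A.4(ii) and (A.4) give (ii), since $n^{-1/24}(\log n)^{1/4}\le Cn^{-1/25}$.

As $\sigma_n(\ell)\le C$, a sufficiently large $C_0$ therefore ensures
$$
\sqrt nL_n\ge z_\alpha\sigma_n(\ell)+n^{-1/25}
$$
with probability at least $1-C/n$. By Lemma A.1(ii), the probability of noncoverage is at most $\alpha-\kappa n^{-1/25}+C/n$. This is at most $\alpha$ for $n\ge n_1$, where $n_1$ does not depend on the process.

Enlarge $C_0$ so that $\sqrt nL_n\ge\sup_{\mathcal P}\sigma_n(\ell)/\sqrt\alpha$ for $n<n_1$. Chebyshev's inequality covers these $n$, which proves (i).

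For a fixed process, $d_\theta\to0$, so (A.7) gives $\hat V_n\to\sigma^2$ in probability. By ergodicity, $|\hat c_n(\ell)|\hat G_n\to|c(\ell)|G$. This proves (iii). ∎

**Proof of Theorem 2.** In Steps 1–4, $M$ is fixed. There, "for large $n$" and $o(1)$ are uniform over $\mathcal P$.

**Step 1** (A gap in the coefficients). Since $\theta_{i+1}=\theta_i^4$ and $d_\theta\le2\Theta$, some $i\in I_n$ satisfies
$$
d_{\theta_i}-d_{\theta_{i+1}}\le2\Theta/|I_n|=o(1).
$$
Split $Z$ at this $\theta=\theta_i$. The index $i$ depends on the law of $Z$, but it is not random. Put $v=|c(\ell)|\sigma_n(H)$, which is at most a constant $v_0$.

Let $\Omega$ be the intersection of $\Omega_n(\ell)$, the events $\Omega_m(\psi_j)$ for $j\le M$, and the event in Lemma A.4(ii). Then $\mathbb P(\Omega^c)=o(1)$. Apply Lemma A.3(i) with $\theta'=\theta^4$ and $\lambda=\theta^3$. For $(h,N)=(\ell,n)$ and $(h,N)=(\psi_j,m)$, the corresponding $Y$ satisfies
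$$
\sigma_N(Y)\le\hat\sigma_N(h)+o(1)\quad\text{on }\Omega. \tag{A.8}
$$
By Lemma A.2, $\sigma_n(Q)$ and $\|D(Q)\|_2$ are at most $C\theta^{1/4}=o(1)$. Also $\theta\log n=o(1)$. Thus (A.1), (A.8) and Lemma A.4 give, on $\Omega$ for large $n$,
$$
\sigma_n(\ell)\le\hat\sigma_n(\ell)+v+\frac1M,\qquad v\le|\hat c_n(\ell)|\hat G_n+\frac1M. \tag{A.9}
$$

**Step 2** (The weights are almost deterministic). For $h=\psi_j$, we have $\|D(Y)\|_2\le2\sigma_m(Y)$ and $\|D(H)\|_2\le2\Theta$. By (A.1), (A.4) and (A.8), on $\Omega$ for large $n$,
$$
\|D(\psi_j)-D(H)\|_2\le2\sigma_m(Y)+2\Theta|c(\psi_j)-1|+o(1)\le\hat s_j.
$$
The left side is not random. It is therefore at most the deterministic number $s_j=\inf_\Omega\hat s_j$, and $s_j\ge1/M$.

Every threshold used satisfies $\lambda\ge n^{-1/5}$, and at most $C/\lambda$ lags have $|\gamma(k)|\ge\lambda/2$. On $\Omega$, all other lags are thresholded to zero. Hence the oscillation of $\hat V_m(\psi_j,\lambda)$ over $\Omega$ is at most $Cm^{-2/5}/\lambda=o(1)$. For large $n$, it follows that $s_j\le\hat s_j\le s_j+1/M$ on $\Omega$.

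Define probability weights $\rho_j\propto e^{-Ms_j}$, and
$$
\bar s=\sum_j\rho_js_j,\qquad T=\bar s+\sum_j\rho_j|D(\psi_j)|,\qquad\Xi=\sum_j\rho_j|D(\psi_j)-D(H)|.
$$
Since $\hat\rho_j/\rho_j\in[e^{-1},e]$ on $\Omega$,
$$
e^{-1}T\le\hat T\le2eT\ \text{ on }\Omega,\qquad\mathbb E\,\Xi\le\bar s,\qquad|D(H)|\le T+\Xi. \tag{A.10}
$$

**Step 3** (Underestimation of $v$ is rare). Let $\kappa$ be the constant of Lemma A.1(ii) for $\ell$, with $u_0=v_0+1$. We claim that some $K$, independent of $M$ and of the process, satisfies
$$
\mathbb P\big(\Omega\cap\{K\hat T^{1/5}<v-1/M\}\big)\le\kappa v+o(1). \tag{A.11}
$$
The event is empty unless $v>1/M$. In that case, Lemma A.4(iii) gives $\delta:=\|D(H)\|_2\ge v^3/C_1$ for large $n$. Here $C_1$ depends only on $\Theta$ and a bound for $|c(\ell)|$.

Take $K\ge v_0$, and put $y=e(v/K)^5$ and $\eta=v/K\le1$. On the event in (A.11), $T\le y$. So the event is empty unless $\bar s\le y$. In the remaining case, (A.10), Markov's inequality and Lemma A.1(i) bound its probability by
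$$
\mathbb P(\Xi>y/\eta)+\mathbb P(|D(H)|\le2y/\eta)\le\eta+\frac{2y}{\eta\delta}+o(1)\le\frac vK+\frac{2eC_1v}{K^4}+o(1).
$$
The error is uniform because $\delta\ge M^{-3}/C_1$. Taking $K$ large proves (A.11).

**Step 4** (Honesty). On $\Omega$, outside the event in (A.11), the minimum in (4) is at least $v-1/M$. By (A.9),
$$
\sqrt nL_{n,M}\ge z_\alpha\sigma_n(\ell)+v+1/M.
$$
The extra width $v$ pays for the error probability in (A.11). Indeed, Lemma A.1(ii) bounds the probability of noncoverage by
$$
\alpha-\kappa(v+1/M)+\kappa v+o(1),
$$
which is at most $\alpha$ for large $n$.

Choose a strictly increasing sequence $N(M)$ such that, for $n\ge N(M)$, the conclusions of Steps 1–4 hold and $\mathbb P(\Omega^c)\le1/M$. This sequence does not depend on the process. For $n\ge N(1)$, put $M_n=\max\{M:N(M)\le n\}$ and $L_n^*=L_{n,M_n}$. For smaller $n$, use the Chebyshev radius $C/\sqrt{\alpha n}$ provided by (A.3). Then $L_n^*$ is honest.

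**Step 5** (Sharpness). Fix $Z\in\mathcal P$ and take $M=M_n$. For each fixed smooth $h$, apply Lemma A.3(ii) at every $\theta_i$ with $i\in I_n$. Since $\theta_i\le(\log n)^{-2}$, both $\hat\sigma_n(h)$ and $\hat\sigma_m(h)$ tend to $\sigma(h)$ in probability. Also $|\hat c_n(\ell)|\hat G_n\to|c(\ell)|G$. This settles the case $c(\ell)G=0$.

If $Z$ is irregular, Lemma A.5(ii) and the same convergence give $\min_{j\le M}s_j\to0$. The entropy of $(\rho_j)$ is at most $\log M$, so
$$
\bar s\le\min_{j\le M}s_j+\frac{\log M}M\to0.
$$
Moreover, $\mathbb ET\le2\bar s+\|D(H)\|_2\le2\bar s+d_\theta\to0$. By (A.10), $\hat T\to0$ in probability. This proves (i). With Lemma A.5(i), it also gives (c)$\Rightarrow$(b)$\Rightarrow$(a).

**Step 6** (A contiguous perturbation). Let $Z$ be invertible linear and suppose that (c) fails. Let $(\zeta_t)$ be i.i.d., centred and independent of the innovations, with the following two-point law.

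- If $\mathcal P=\mathcal B$, its values are $-\underline Z$ and $1-\overline Z$. Its variance is $G_0^2:=G^2$.
- If $\mathcal P=\mathcal A(\Theta)$, its values are $\pm G_0$, where $0<G_0<\Theta-|\mu|-\sum_ja_j$.

Fix $\epsilon\in(0,1)$ and put
$$
k=\lceil\epsilon n\rceil,\qquad W_t=\frac1k\sum_{j=1}^k\zeta_{t-j},\qquad Z_t'=Z_t+W_t.
$$
Then $Z'\in\mathcal P$, with innovations $(\varepsilon_t,\zeta_t)$.

We use the contiguity theorem for location families (Hájek and Šidák, 1967, Chapter VI; Oosterhoff and van Zwet, 1979). It states that, if $I(\varepsilon_0)<\infty$, $\sup_n\|\vartheta_n\|_2<\infty$ and $\|\vartheta_n\|_\infty\to0$, then the laws of $\varepsilon+\vartheta_n$ are contiguous to the law of $\varepsilon$. Infinite sequences are allowed, since the coordinates outside a large finite set contribute arbitrarily little Hellinger distance.

Let $w$ be supported on $\{1-p,\dots,n\}$, with $\|w\|_2\le B$ and $\|w\|_\infty\le n^{-1/4}$. Adding $w$ to $Z$ amounts to adding $\pi*w$ to $\varepsilon$, where $\pi\in\ell^1$ is the inverse filter. Hence sample events whose probability tends to zero under $Z$ also do so under $Z+w$, uniformly over such $w$.

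Now $\mathbb E\sum_{t=1-p}^nW_t^2=(n+p)G_0^2/k$ is bounded. By Hoeffding's inequality, $\max_{1-p\le t\le n}|W_t|\le n^{-1/4}$ with probability tending to one. Condition on $W$ and let $B\to\infty$. It follows that the sample laws of $Z'$ are contiguous to those of $Z$.

**Step 7** (Necessity). We have $\|W_t\|_\nu=O(n^{-1/2})$ for every $\nu$. Taylor's formula gives
$$
\sum_{t=1}^n\ell(\mathbf Z_t')=\sum_{t=1}^n\ell(\mathbf Z_t)+\sum_{t=1}^n\nabla\ell(\mathbf Z_t)\cdot\mathbf W_t+O_{L^2}(1).
$$
Apply (A.3) conditionally on $W$. Replacing $\nabla\ell(\mathbf Z_t)$ by its expectation then changes the right side by $O_{L^2}(1)$. Thus the gradient sum equals $c(\ell)\sum_{t=1}^nW_t+O_{L^2}(1)$.

At least $n-k$ of the $\zeta_i$ have coefficient one in $\sum_{t=1}^nW_t$. The normalized variance $\sigma_n'^2$ of the losses under $Z'$ therefore satisfies
$$
\liminf_n\sigma_n'^2\ge\sigma^2+(1-\epsilon)c(\ell)^2G_0^2>0.
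$$
Let $L_n$ be honest, with $\sqrt nL_n\le r+o_{\mathbb P}(1)$ under $Z$. By Step 6, the same bound holds under $Z'$. Honesty at $Z'$ and Lemma A.1(i) imply, for every $r'>r$,
$$
1-\Phi(r'/\sigma_n')\le\alpha+o(1).
$$
Letting $r'\downarrow r$ and $\epsilon\downarrow0$ gives
$$
r\ge z_\alpha\sqrt{\sigma^2+c(\ell)^2G_0^2}>z_\alpha\sigma.
$$
This proves (a)$\Rightarrow$(c) and the lower bound in (iii).

**Step 8** (The upper bound in (iii)). Replace the right side of (4) by
$$
z_\alpha\big(\hat\sigma_n(\ell)+|\hat c_n(\ell)|\hat G_n\big)+(2z_\alpha+1)/M.
$$
By (A.9), this is at least $z_\alpha\sigma_n(\ell)+1/M$ on $\Omega$. The argument of Step 4 gives an honest radius. By Step 5, its scaled limit is $z_\alpha(\sigma+|c(\ell)|G)$. ∎

### A.3 Proof of Results in Section 3

**Proof of Theorem 3.**

**Step 1** (Smoothing). Let $\ell^M$ be the convolution of $\ell$ with a smooth probability density supported in the ball of radius $1/M$. It is smooth, and its Lipschitz constant is at most that of $\ell$. Put $\varrho=\ell-\ell^M$ and
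$$
\chi(x)=\sup_{x'\ne y}\Big\{\frac{|\varrho(x')-\varrho(y)|}{|x'-y|}-M|x-x'|\Big\}.
$$
The function $\chi$ is nonnegative, $M$-Lipschitz and bounded independently of $M$. It satisfies $|\varrho(x)-\varrho(y)|\le\chi(x)|x-y|$.

Let $v_1=(\mathbb E\chi(\mathbf Z_0))^{1/6}$ and $\bar\chi=n^{-1}\sum_{t=1}^n\chi(\mathbf Z_t)$. Hölder's inequality gives $\|\Delta_i\varrho_t\|_2\le C\|\chi(\mathbf Z_0)\|_4\,b_{t-i}$. Hence
$$
\sigma_n^2(\varrho)\le Cv_1^3, \tag{A.12}
$$
with $C$ independent of $M$. For fixed $M$, (A.3) gives $|\bar\chi-v_1^6|\le1/M$ with probability $1-o(1)$, uniformly over $\mathcal P$. We include this event in $\Omega$.

**Step 2** (Honesty). Use the radius (4) for $\ell^M$, increased by
$$
(K'+1)(\bar\chi+1/M)^{1/6}/\sqrt n.
$$
The quantities $\sigma_n(\ell^M)$, $|c(\ell^M)|$ and $v_1$ are bounded independently of $M$. So $u_0\ge v+v_1+1$, $\kappa$ and $K$ can be chosen independently of $M$.

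By (A.12) and Chebyshev's inequality, a sufficiently large constant $K'$ gives
$$
\mathbb P\Big(n^{-1/2}\sum_{t=1}^n(\mathbb E\varrho_0-\varrho_t)>K'v_1\Big)\le\kappa v_1.
$$
Repeat Step 4 of the proof of Theorem 2 with $u=v+v_1+1/M$. The probability of noncoverage is at most
$$
\alpha-\kappa(v+v_1+1/M)+\kappa v+\kappa v_1+o(1),
$$
which is at most $\alpha$ for large $n$. Choose $M_n$ and treat small $n$ as in that step.

**Step 3** (Sharpness). Let $\ell$ be $C^1$ on an open set $O$ that contains $\mathbf Z_0$ almost surely. As $M\to\infty$, $\varrho\to0$ uniformly, and $\nabla\varrho\to0$ locally uniformly on $O$. Separating nearby from distant pairs in the definition of $\chi$ shows that $\chi\to0$ on $O$. By dominated convergence, $v_1\to0$ and $c_r(\ell^M)\to c_r(\ell)$.

On $\Omega$, every threshold $\lambda$ in use satisfies
$$
|\mathsf S_\lambda(\hat\gamma(k))|\le|\gamma(k)|\le C\sum_ib_{-i}b_{k-i}.
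$$
Here $C$ is independent of $M$, because (A.3) uses only first differences. For each fixed $k$, $\mathsf S_\lambda(\hat\gamma(k))$ tends to the lag-$k$ autocovariance of $\ell^*$, uniformly over $\Omega$ and these thresholds. By telescoping, those autocovariances sum to $\sigma^2(\ell)$. Dominated convergence therefore gives $\hat\sigma_n(\ell^{M_n})\to\sigma(\ell)$ in probability.

The statistic $\hat T$ does not involve the loss. Under condition (ii), the minimum in (4) thus tends to zero as in Step 5 of the proof of Theorem 2. This proves sharpness. ∎
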